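# OPTIMAL COEFFICIENTS FOR r-WISE MONOTONE ORTHANT-SUBMODULAR MAXIMIZATION UNDER A MATROID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the value-oracle approximation threshold for maximizing a real-valued, orthant-submodular, $r$-wise monotone function with $k$ labels under a matroid constraint, for all $k\ge r\ge2$. For $k=r$ the threshold is $1/(1+\sqrt{r/2})$. For $k>r$ it is $\min\{\sigma_r,k/(2k-1)\}$, where $-r\ln(1-\sigma_r)-(r-1)\sigma_r=1$. The second term matters only when $r=2$. One algorithm attains every threshold up to any loss $\tau>0$ with $\widetilde O(nkr^{3/2}\tau^{-3})$ value queries on $n$ elements. Any larger coefficient requires exponentially many queries, already under a cardinality constraint.

## 1 INTRODUCTION

When training examples are distributed among experts, a poor assignment can cost more than it contributes. The stronger the conflicts between examples, the more labels must be averaged before a marginal gain is certain to be nonnegative. Ward and Živný (2016) express this through orthant submodularity (OSM) and $r$-wise monotonicity. The case $r=2$ is $k$-submodularity.

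Anonymous (2026) gives the strongest matroid guarantees known to us for general $r$. Theorem 2.2 of that paper has coefficients $\alpha_r\sim1.2564/\sqrt r$ for $k=r$ and $\alpha_r^+$ for $k>r\ge3$. Its coefficients at $r=2$ lie between about $0.42$ and $0.44$. It has no matching lower bound, and its query count is proportional to $nk\rho$ at rank $\rho$.

We replace each of these coefficients by its optimal value, under the same assumptions and with nearly linearly many value queries. For $r\ge3$ there are exactly two thresholds, one for $k=r$ and one shared by all $k>r$. They are approximately $0.4495$ and $0.4795$ at $r=3$, and $0.4142$ and $0.4402$ at $r=4$. Both are asymptotic to $\sqrt{2/r}$.

**Related work.** Without constraints, Ward and Živný (2016) obtain $1/(1+\sqrt{r/2})$ for $k=r$ and prove it optimal at $r=2$. We attain this coefficient under every matroid and prove it optimal for real-valued objectives at every $r$. For nonnegative $k$-submodular objectives, Aggarwal (2026) and Wang et al. (2026) improve the matroid coefficient to the values in Table 1. Chen et al. (2026) reach $1/2$ under a cardinality or knapsack constraint, and Chen (2026) proves the barrier $k/(2k-1)$.

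Table 1: Matroid guarantees, omitting arbitrarily small losses.

| Work | Objective | Coefficient |
|---|---|---|
| Chen et al. (2026) | nonnegative, $r=2$ | $\sqrt2-1$ |
| Aggarwal (2026) | nonnegative, $r=2$ | $0.4456$ ($k=2$), $0.4541$ ($k\ge3$) |
| Wang et al. (2026) | nonnegative, $r=2$ | $0.48$ |
| Huang et al. (2026) | nonnegative, any $r$ | $1/(r+1)$ |
| Anonymous (2026) | real-valued, $r\ge3$ | $\alpha_r$ ($k=r$), $\alpha_r^+$ ($k>r$) |
| This paper | real-valued, $k=r\ge2$ | $1/(1+\sqrt{r/2})$, optimal |
| This paper | real-valued, $k>r\ge2$ | $\min\{\sigma_r,k/(2k-1)\}$, optimal |

We use the categorical extension and rounding of Zhou et al. (2025), and the comparison state and decreasing weight of Anonymous (2026). The reduction to online linear optimization follows Soma (2019), Pedramfar and Aggarwal (2024) and, most closely, Aggarwal (2026). That last paper uses objective-independent actions certified by dual-cone vectors at $r=2$. Our preprocessing adapts that of Kulik et al. (2026) and Anonymous (2026), with lazy evaluation in the spirit of Buchbinder et al. (2017). The lower bounds use hidden partitions (Feige et al., 2011), planted sets (Nemhauser and Wolsey, 1978) and added linear terms (Sviridenko et al., 2017).

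**Technical overview.** The algorithm maintains a distribution over each element's unknown optimal label. A linear program converts this distribution into a label direction at every comparison weight, and each element advances at its own speed. The trajectory produces a linear upper bound on all labelings, which online learning then exploits. The main step shows that no element consumes more probability than it was allotted.

## 2 Problem formulation and main results

A labeling is a vector $s\in\{0,\dots,k\}^V$, where $|V|=n$ and $0$ means unselected. The *marginal row* of an unselected element lists the changes in $f$ caused by its $k$ possible labels. A real-valued $f$ is OSM if labeling further elements never increases an entry of a marginal row. It is $r$-wise monotone if all marginal rows belong to
$$\mathcal C_r=\Big\{g\in\mathbb R^k:\ \sum_{j\in J}g_j\ge0\text{ whenever }|J|=r\Big\}.$$

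A labeling is feasible if its selected elements are independent in a given matroid of rank $\rho$. Put $F=f-f(\mathbf0)$ and let $M$ be the feasible maximum of $F$. An algorithm has coefficient $a$ if its output $\hat s$ is feasible and $\mathbb EF(\hat s)\ge aM$. It has an independence oracle and may evaluate any labeling. This is the model of Anonymous (2026). We count a draw from an explicit rational distribution as a basic operation.

Define
$$\phi_r(u)=-r\ln(1-u)-(r-1)u=u+r\sum_{i\ge2}\frac{u^i}{i},\qquad \sigma_r=\phi_r^{-1}(1),$$
$$a^*_{r,k}=\begin{cases}1/(1+\sqrt{r/2}),&k=r,\\ \min\{\sigma_r,\ k/(2k-1)\},&k>r.\end{cases}$$

**Theorem 2.1 (Optimal guarantee).** *For $k\ge r\ge2$ and $0<\tau<a^*_{r,k}$, Algorithm 1 has coefficient $a^*_{r,k}-\tau$ for every real-valued OSM, $r$-wise monotone objective and every matroid. It uses*
$$O\big(nk\,r^{3/2}\tau^{-3}\log^3(2nk)\big)$$
*value queries, and $\mathrm{poly}(n,k,1/\tau)$ independence queries and other operations.*

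**Theorem 2.2 (Matching lower bound).** *Fix $k\ge r\ge2$ and $\varepsilon>0$. Every randomized algorithm with coefficient $a^*_{r,k}+\varepsilon$ on this class needs $e^{\Omega(n)}$ value queries for infinitely many $n$. This holds for uniform matroids, and without constraints when $k=r$.*

The improvement over Anonymous (2026) is strict for every pair $(r,k)$. That paper proves $\alpha_r<1/(1+\sqrt{r/2})$, and its $r=2$ coefficients are below $1/2$. It defines $\alpha_r^+$ by $\int_0^{\alpha_r^+}d\lambda/K(\lambda)=1$ for an envelope $K\le(1-\lambda)/\phi_r'(\lambda)$, so $\alpha_r^+<\sigma_r$.

Theorem 2.1 gives the usual multiplicative guarantee for nonnegative objectives. Our hard instances are nonnegative when $k=r\le8$, and when $r=2$ and $k\ge8$. In the other cases they take negative values, and we claim optimality only for the real-valued class.

From now on, $\alpha=a^*_{r,k}$. Evaluation gives $\phi_2(8/15)<1<\phi_2(7/13)$ and $\phi_3(1/2)>1$. Hence $k/(2k-1)$ is the smaller term exactly when $r=2$ and $k\ge8$. We will use
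$$\alpha<\tfrac7{13},\qquad \alpha<\tfrac12\ \text{ if }r\ge3,\qquad r\lambda^2\le(1-\lambda)\big(2-\tfrac43\lambda\big)\ \text{ for }0\le\lambda\le\alpha.\tag{1}$$
For $k=r$, the last bound follows from $r\alpha^2=2(1-\alpha)^2$. For $k>r$, it follows from $1-\lambda\ge r\lambda^2\sum_{i\ge0}\lambda^i/(i+2)$ and $2/(i+2)\ge(2/3)^i$.

**Dual rows.** For $d\ge0$, write $|d|=\sum_jd_j$, and let
$$\mathcal D_r=\{d\in\mathbb R^k_{\ge0}:\ r\max_jd_j\le|d|\}.$$
The vertices of $\{d\in[0,1]^k:|d|=r\}$ are indicators of $r$-sets. Therefore $d\cdot g\ge0$ for $d\in\mathcal D_r$ and $g\in\mathcal C_r$.

A *completion* of a vector $p\ge0$ with maximum entry $m$ is a vector $d$ with $p\le d\le m\mathbf1$ and $|d|=\max\{|p|,rm\}$. Completions exist because $k\ge r$, and they lie in $\mathcal D_r$. We write $p^{-\theta}$ for $p$ with coordinate $\theta$ set to zero, and $\mathbf e_\theta$ for a basis vector. By convention, $p^{-0}=p$ and $\mathbf e_0=0$.

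## 3 Label certificates and continuous optimization

### 3.1 The local program

Let $y\in\mathbb R^k_{\ge0}$ have mass $Y=|y|\le1$, and put $y_0=1-Y$. A *certificate* for $y$ at weight $\lambda$ consists of $d^0,\dots,d^k\in\mathcal D_r$ with $|d^\theta|\le3r$ such that
$$v:=y+\lambda\sum_{\theta=0}^ky_\theta d^\theta\qquad\text{satisfies}\qquad d^\theta\ge v^{-\theta}\quad(0\le\theta\le k).\tag{2}$$
Its *load* is $|v|$. The least load $R_y(\lambda)$ is the value of a linear program, which is feasible for $\lambda\le\alpha$ by Lemma 4.2. A certificate stays valid when $\lambda$ decreases, so $R_y$ is nondecreasing.

**Theorem 3.1 (Mass budget).** *For every such $y$, we have $\lambda R_y(\lambda)<1$ on $[0,\alpha)$, and*
$$\int_0^\alpha\frac{R_y(\lambda)}{1-\lambda R_y(\lambda)}\,d\lambda\le-\ln(1-Y).$$

Section 4 proves this theorem. We first derive its algorithmic consequence.

### 3.2 Lifting certificates to prices

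For rows $x_e\ge0$ with $|x_e|\le1$, let $\mathcal F(x)$ be the expectation of $F$ when each element $e$ independently receives label $j$ with probability $x_{ej}$. This function is affine in each row. Its row gradient $\nabla_e\mathcal F(x)$ is an expected marginal row, so it lies in $\mathcal C_r$. For $x\le z$, coupling the two random labelings and then raising one row at a time gives
$$\nabla_e\mathcal F(z)\le\nabla_e\mathcal F(x),\qquad \mathcal F(z)-\mathcal F(x)\le\sum_e(z_e-x_e)\cdot\nabla_e\mathcal F(x).\tag{3}$$

Fix $h>0$ and $N\ge1$ with $(N+1)h\le\alpha$, and put $\lambda_i=ih$. For one row $y$, take a least-load certificate at $\lambda_i$, with vectors $d_i^\theta,v_i$ and load $R_i$. Starting from $\mu_N=1$, define for $i=N,\dots,1$
$$\kappa_i=\frac{h\mu_i}{1-\lambda_{i-1}R_i},\qquad \mu_{i-1}=\mu_i-\kappa_iR_i.$$
These numbers are positive by Theorem 3.1, and substitution gives
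$$\frac{\mu_i}{\mu_{i-1}}=1+\frac{hR_i}{1-\lambda_iR_i},\qquad \kappa_i=\lambda_i\kappa_iR_i+h\mu_{i-1}=\lambda_i\mu_i-\lambda_{i-1}\mu_{i-1}.\tag{4}$$
In particular, $\sum_i\kappa_i=\lambda_N$.

Now take one row $y_e$ for every element, and start from $x=0$. In sweep $i=N,\dots,1$, visit the elements in order. At element $e$, record $g_{e,i}=\nabla_e\mathcal F(x)$ and add $\kappa_{e,i}v_{e,i}$ to $x_e$. The final point $x(y)$ does not depend on $F$. Define the *prices*
$$w_{e\theta}=\sum_{i=1}^N\kappa_{e,i}\,(\mathbf e_\theta+\lambda_id^\theta_{e,i})\cdot g_{e,i}\qquad(0\le\theta\le k).\tag{5}$$

**Proposition 3.2 (Price transfer).** *We have $|x_e(y)|\le|y_e|$ for every $e$. Moreover, for every labeling $o$,*
$$\mathcal F(x(y))=\sum_e\sum_{\theta=0}^ky_{e\theta}w_{e\theta},\qquad \lambda_NF(o)\le\sum_ew_{e,o_e}.$$

*Proof.* The integrand in Theorem 3.1 is nondecreasing. By (4), $-\ln\mu_0$ is at most its integral over $[h,(N+1)h]$. The final row mass $1-\mu_0$ is therefore at most $Y$. Each update changes $\mathcal F(x)$ by exactly $\kappa v\cdot g$, so (2) gives the equality.

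For the inequality, put $z_e=x_e+(1-|x_e|)\mathbf e_{o_e}$ and $\Gamma=\mathcal F(z)-\mathcal F(x)$. Initially $\Gamma=F(o)$. Consider an update of $e$, with $\theta=o_e$ and $a=\nabla_e\mathcal F(z)\le g$. The vector $q=d^\theta-v+R\mathbf e_\theta$ is nonnegative, by (2) and $R=|v|$. Since $d^\theta\cdot a\ge0$, the change in $\Gamma$ is
$$\kappa\big[(d^\theta-q)\cdot a-v\cdot g\big]\ge-\kappa(q+v)\cdot g=-\kappa(d^\theta+R\mathbf e_\theta)\cdot g.$$
At the end of sweep $i$, (3) gives $\Gamma\le\sum_e\mu_{e,i-1}\mathbf e_{o_e}\cdot g_{e,i}$. Combining these bounds with (4),
$$\lambda_i\Gamma_{\rm start}-\lambda_{i-1}\Gamma_{\rm end}=\lambda_i(\Gamma_{\rm start}-\Gamma_{\rm end})+h\Gamma_{\rm end}\le\sum_e\kappa_{e,i}(\mathbf e_{o_e}+\lambda_id_{e,i}^{o_e})\cdot g_{e,i}.$$
Summing over the sweeps finishes the proof. □

With $p_{ej}=w_{ej}-w_{e0}$, and with $\mathbf1_o$ the indicator of $o$ in $\mathbb R^{V\times[k]}$, the proposition gives
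$$\mathcal F(x(y))\ge\lambda_NF(o)-\langle p,\mathbf1_o-y\rangle.\tag{6}$$

## 4 Mass budgets across label counts

If $Y=0$, the zero certificate proves Theorem 3.1. Assume $Y>0$ and define
$$\mathcal S_Y=\{(U,u)\in\mathbb R_{\ge0}^2:\ U\le Y,\ \ (1-Y)(U/Y)^2+u\le1\}.$$
This set is convex and down-closed.

**Lemma 4.1 (Two-number test).** *Suppose $R_y\le Q$ on $[0,\alpha]$, where $Q$ is a convergent power series with nonnegative coefficients and $Q(0)>0$. Put $U=\int_0^\alpha Q$ and $u=\alpha Q(\alpha)$. If $(U,u)\in\mathcal S_Y$, then Theorem 3.1 holds for $y$.*

*Proof.* For $\lambda<\alpha$ we have $\lambda Q(\lambda)<u\le1$. This settles $Y=1$, so assume $Y<1$ and hence $u<1$.

Let $W(\lambda)=\int_0^\lambda Q$. The function $t\mapsto\ln W(e^t)$ is convex, so $\lambda Q/W$ is nondecreasing and $\lambda Q\le(u/U)W$. With $L(u)=-\ln(1-u)/u$, the integral in Theorem 3.1 is at most
$$\int_0^U\frac{dW}{1-uW/U}=UL(u).$$
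We need $UL(u)\le YL(Y)$. This is immediate if $u\le Y$, since $L$ increases. Otherwise, observe that $\sqrt{1-u}\,L(u)=t/\sinh t$ when $1-u=e^{-2t}$, and this decreases in $u$. Thus $L(u)/L(Y)\le\sqrt{(1-Y)/(1-u)}\le Y/U$. □

Put
$$b=\max_{0\le t\le Y}t(1+Y-2t)=\begin{cases}Y(1-Y),&Y\le1/3,\\(1+Y)^2/8,&Y\ge1/3.\end{cases}$$
Taking $t=Y/2$ shows $b\ge Y/2$. Also $b\le Y/(1+Y)$, because $(1+Y)^3\le8Y$ on $[1/3,1]$ by convexity. Consequently
$$(Y,Y)\in\mathcal S_Y,\qquad(b,2b)\in\mathcal S_Y.\tag{7}$$

**Lemma 4.2 (Fixed completions).** *For $0\le\lambda\le\alpha$, we have $R_y(\lambda)\le Y+rb\lambda/(1-\lambda)$.*

*Proof.* Let $c^\theta$ be a completion of $y^{-\theta}$. Put $\bar c=\sum_\theta y_\theta c^\theta$ and $d^\theta=c^\theta+\lambda\bar c/(1-\lambda)$. Then $v=y+\lambda\bar c/(1-\lambda)$ satisfies (2), and $|d^\theta|\le r/(1-\lambda)\le3r$.

It remains to show $|\bar c|\le rb$. Let $t=y_1$ be the largest entry of $y$. If $t\le Y/2$, then every $|c^\theta|\le rY/2\le rb$. Otherwise $|c^1|\le r(Y-t)$ and $|c^\theta|=rt$ for $\theta\ne1$. Hence $|\bar c|\le rt(1+Y-2t)\le rb$. □

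When $k>r$, a completion can avoid raising the heaviest label. Appendix A uses this freedom to prove the following bound.

**Lemma 4.3 (Spare-label bound).** *If $k>r$, then $\alpha R_y(\alpha)\le1-\frac{1+\alpha}2(1-Y)$.*

*Proof of Theorem 3.1.* The majorant in Lemma 4.2 has
$$U=\alpha Y+rb\,(-\ln(1-\alpha)-\alpha),\qquad u=\alpha Y+\frac{rb\alpha^2}{1-\alpha}.$$

*Case $k=r$.* Use $r\alpha^2=2(1-\alpha)^2$ and $-\ln(1-\alpha)-\alpha\le\alpha^2/(2(1-\alpha))$. They give $(U,u)\le\alpha(Y,Y)+(1-\alpha)(b,2b)$. Now apply (7) and Lemma 4.1.

*Case $k>r$ and $Y\le5/9$.* By $\phi_r(\alpha)\le1$ and (1),
$$(U,u)\le\big(\alpha Y+(1-\alpha)b,\ \alpha Y+(2-\tfrac43\alpha)b\big).$$
The right side is affine in $\alpha$ and equals $(b,2b)$ at $\alpha=0$. It therefore suffices to place its value at $\alpha=3/5$ in $\mathcal S_Y$. As $b\le Y$, this amounts to
$$Z(Y):=(1-Y)\Big(\frac{3+2b/Y}5\Big)^2+\frac{3Y+6b}5\le1.$$
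For $Y\le1/3$, expansion gives $Z=1-(6Y^2+4Y^3)/25$. On $[1/3,5/9]$, both $1-Y$ and $b/Y=(Y+2+1/Y)/8$ are positive, decreasing and convex, and $b$ is convex. So $Z$ is convex there. Its remaining endpoint value is
$$Z(5/9)=\tfrac49\big(\tfrac{184}{225}\big)^2+\tfrac{94}{135}<0.3+0.7.$$

*Case $k>r$ and $Y\ge5/9$.* Put $c=(1+\alpha)/2$ and $u=1-c(1-Y)$. Reuse the certificate of Lemma 4.3 at every smaller weight. This bounds $R_y$ by the nondecreasing affine function $Q$ with $Q(0)=Y$ and $\alpha Q(\alpha)=u$. Its integral is $U=(\alpha Y+u)/2$, so
$$\frac UY=c+(1-c)\frac{1-Y}{2Y}\le\frac{2+3c}5\le\sqrt c.$$
The last step is equivalent to $(9c-4)(c-1)\le0$. Thus $(U,u)\in\mathcal S_Y$, and Lemma 4.1 applies. □

## 5 Matching oracle lower bounds

Each construction below has a small parameter $\delta>0$, a random objective $F$, and a fixed function $F_\circ$. They satisfy three conditions:

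- The optimum $M$ does not depend on the random choice, and $M\ge1-r\delta$.
- $F_\circ\le a$ on all feasible labelings, for a stated constant $a$.
- For each fixed labeling $s$, $\Pr[F(s)\ne F_\circ(s)]\le\pi=e^{-\Omega(n)}$.

Fix the random bits of a $Q$-query algorithm and run it on $F_\circ$. With probability at least $1-(Q+1)\pi$, the function $F$ agrees with $F_\circ$ on all its queries and its output. Its expected value on $F$ is therefore at most $a+(Q+1)\pi M$. For small $\delta$, coefficient $a+\varepsilon$ forces $Q=e^{\Omega(n)}$.

### 5.1 The diagonal case

Let $k=r$ and $\gamma=\sqrt{2r}$, and impose no constraint. Draw $\omega\in\{1,2\}^V$ uniformly. For a labeling, let $p$, $q$ and $w$ be the fractions of elements $e$ carrying label $\omega_e$, label $3-\omega_e$, and a label above $2$. With $t=p+q$, define
$$F_\circ=t-\frac\gamma4t^2+\psi(w),\qquad F=F_\circ+\frac\gamma4\chi(p-q),$$
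$$\chi(u)=(|u|-\delta)_+^2,\qquad\psi(w)=\frac1{r-2}\int_0^w(\gamma-2-\gamma\xi)_+\,d\xi.$$
For $r=2$, take $\psi=0$.

The function $\chi$ is continuously differentiable with $0\le\chi''\le2$ almost everywhere, and $\psi$ is concave. Every first partial derivative of $F$ is therefore nonincreasing in $p$, $q$ and $w$. This proves OSM.

Put $\eta=1/n$. By convexity of $\chi$, the marginals of labels $1$ and $2$ sum to at least $\eta(2-\gamma t-\gamma\eta/2)$. The other $r-2$ marginals sum to at least $\eta(\gamma-2-\gamma w-\gamma\eta/2)$. The total is at least $\gamma\eta(1-t-w-\eta)$, which is nonnegative whenever an element is unselected. So $F$ is $r$-wise monotone.

The labeling $\omega$ has value at least $1-\gamma\delta/2\ge1-r\delta$. For a fixed labeling, $n(p-q)$ is a sum of at most $n$ independent signs, so we may take $\pi=2e^{-\delta^2n/2}$. Maximizing separately in $t$ and $w$, and using $2(r-2)=\gamma^2-4$,
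$$F_\circ\le\frac1\gamma+\frac{\gamma-2}{\gamma(\gamma+2)}=\frac1{1+\sqrt{r/2}}.$$
When $r\le8$ we have $\gamma\le4$, and $F$ is nonnegative.

### 5.2 Additional labels

Take a cardinality bound $\rho$ and $n=\rho\lceil2\delta^{-1}\ln(1/\delta)\rceil$. Let $O$ be a uniformly random $\rho$-set. Define $\zeta(u)=e^{-u}$ on $[0,\delta]$ and $\zeta(u)=e^{-\delta}(1+\delta-u)$ on $[\delta,1]$. This function is positive, decreasing, convex and at most $e^{-u}$. Hence
$$G(S)=\min\big\{1-\delta,\ 1-e^{-|S\setminus O|/\rho}\,\zeta(|S\cap O|/\rho)\big\}$$
is a truncation of a monotone submodular function, and so is monotone submodular. Also $G(O)=1-\delta$.

Let $S_j$ be the set of elements with label $j$. With $c=1/\phi_r'(\sigma_r)\in(0,1)$, put
$$F=(1+(r-1)c)\,G(S_1)-(r-1)c\,\frac{|S_1|}\rho+c\sum_{j\ge2}\frac{|S_j|}\rho.$$
This objective is OSM. Label $1$ has marginal at least $-(r-1)c/\rho$, and every other label has marginal $c/\rho$. So $F$ is $r$-wise monotone. Giving label $1$ to $O$ yields value at least $1-r\delta$.

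Obtain $F_\circ$ by replacing $G(S)$ with $\min\{1-\delta,1-e^{-|S|/\rho}\}$. The two objectives agree if $|S_1|\ge\rho\ln(1/\delta)$ or $|S_1\cap O|\le\delta\rho$. When the first condition fails, $|S_1|/n\le\delta/2$. Hoeffding's inequality for sampling without replacement then gives $\pi=e^{-\delta^2\rho/2}$.

For a feasible labeling, put $t=|S_1|/\rho$ and $u=1-e^{-t}$. Then
$$F_\circ\le(1+(r-1)c)u-(r-1)ct+c(1-t)=u+c(1-\phi_r(u))\le\sigma_r.$$
The last step is the tangent inequality for the convex function $\phi_r$ at $\sigma_r$.

*Proof of Theorem 2.2.* The two constructions give the barriers $1/(1+\sqrt{r/2})$ and $\sigma_r$. Chen (2026, Theorem 1.1) proves that, for fixed $k\ge2$ and $\varepsilon>0$, a randomized $(k/(2k-1)+\varepsilon)$-approximation for unconstrained monotone $k$-submodular maximization needs exponentially many value queries. Those instances have $f(\mathbf0)=0$, are OSM, and are $r$-wise monotone for every $r$. They give the remaining barrier. □

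## 6 Finite implementation and oracle complexity

Delete the loops of the matroid, and let $m$ be the largest value of $F$ on a labeled singleton. If $\rho=0$ or $m=0$, return $\mathbf0$. Otherwise $0<m\le M\le\rho m$. Set
$$h=\frac1{\lceil60/\tau\rceil},\qquad\eta=\frac h{4r^2},\qquad T=\Big\lceil\frac{\log_2(1+nk)}{\eta h}\Big\rceil.$$
Using a rational approximation of $\alpha$, choose $N$ with $\alpha-3h\le\lambda_N\le\alpha-h$.

**Algorithm 1** Learning label certificates

1. For each scale $\Lambda=2^jm$ with $0\le j\le\lceil\log_2\rho\rceil$, perform steps 2–4.
2. Compute a prefix $A$ and caps $c_e$ by Lemma 6.1. Contract the selected elements and pass to $F_A(s)=F(A+s)-F(A)$.
3. For $t=1,\dots,T$, choose $y^t$ satisfying (8) below and sample its prices $\hat p^t$.
4. Round $x(y^t)$ for a uniformly random $t$, and append the result to $A$.
5. Return the best labeling over all scales.

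**Lemma 6.1 (Sampled preprocessing).** *With $O(nk\log(2\rho)\log(2n/\tau))$ value queries, one can find a feasible $A$ and caps $0<c_e\le\Lambda$ with the following properties. Every marginal of $F_A$ at $e$ is at most $c_e$, and every independent set of the contraction has cap sum at most $12\Lambda$. If $\Lambda\ge M$, then $A$ has a random feasible extension $O_A$ with*
$$\mathbb E\big[(1-\lambda_N)F(A)+\lambda_NF(O_A)\big]\ge(\lambda_N-h)M.$$

*Proof.* Write $\lambda=\lambda_N$ and $K=(1-\lambda)/(1+(r-1)\lambda)$. By (1), $K\ge\lambda/2$.

We first give a label rule for a nonzero row $g\in\mathcal C_r$. Let $S$ be the sum of the positive entries among its $r$ largest. With probability $K$ choose a best label, and otherwise choose uniformly among those positive entries. For any $a\in\mathcal C_r$ with $a\le g$, the first choice has $a$-value at least $\max g-S$. The second has nonnegative mean $a$-value. The chosen label $j$ therefore satisfies
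$$\mathbb E[(1-\lambda)g_j+\lambda a_j]\ge K(\max g-\lambda S)+(1-K)(1-\lambda)S/r=K\max g.$$
If $g=0$, then $a=0$ and any label will do.

Start with $A=\mathbf0$ and $c_e=m$. Let $m_e\ge0$ denote the current largest marginal of $e$, and call $e$ *stale* if $c_e>2\max\{m_e,\Lambda/\rho\}$. Put $I=\rho+n\lceil\log_2\rho\rceil$ and $L=\lceil\log_2(I/h)\rceil$. Repeat the following steps.

1. Find a maximum-cap base $B$ of the contraction, and stop if $c(B)\le12\Lambda$.
2. Test $L$ independent elements of $B$, drawn in proportion to their caps.
3. If some tested element is stale, halve the cap of one such element. Otherwise insert a new uniform sample from $B$, using the label rule.

The invariants $c_e\ge m_e$ and $F(A)\ge0$ are preserved. Each cap is halved at most $\log_2\rho$ times. So there are at most $I$ iterations, each using $O(kL)$ value queries.

Call an insertion *bad* if stale elements hold more than half of $c(B)$ at that time. The expected number of bad insertions is at most $I2^{-L}\le h$. At any other insertion, $6\Lambda<2\sum_Bm_e+2\Lambda$, so $\sum_Bm_e>2\Lambda$.

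Initialize $O_A$ as an optimum extended to a base by best labels. By Brualdi's (1969) theorem, $B$ can be matched to the residual base of $O_A$, fixing common elements, so that replacing any one partner by its element of $B$ preserves a base. When $e$ is inserted into $A$, delete its partner from $O_A$ and insert $e$ with the same label.

By OSM, the possible deletion losses sum to at most $F(O_A)-F(A)\le M$. The expected change in $(1-\lambda)F(A)+\lambda F(O_A)$ is thus at least
$$\frac{K\sum_Bm_e-\lambda M}{|B|}.$$
This is always at least $-M$. When $\Lambda\ge M$, it is nonnegative unless the insertion is bad. Summing proves the lemma. □

*Proof of Theorem 2.1.* Fix the scale with $M\le\Lambda<2M$ and condition on its preprocessing. Apply Section 3 to $F_A$, with extension $\mathcal F_A$ and with $o$ the residual part of $O_A$. Let $\mathcal P$ be the convex hull of the indicators of feasible residual labelings. Matroid greedy optimizes linear functions over $\mathcal P$.

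*Sampling.* Replace each $g_{e,i}$ in (5) by the marginal row at one sampled labeling. This gives an unbiased estimate $\hat p$ of $p$ using at most $Nn(k+1)$ queries. A sampled row lies in $\mathcal C_r\cap[-(r-1)c_e,c_e]^k$, so its inner product with each $d^\theta$ lies in $[0,3rc_e]$. Since $\sum_i\kappa_i\le\alpha$,
$$|\hat p_{ej}|\le\alpha(1+3\alpha)rc_e\le2rc_e.$$

*Learning.* We use the standard regularized-leader argument with a weighted entropy. Put $\nu=1/(nk)$ and
$$\Psi(y)=\sum_{e,\,j\ge1}c_e(y_{ej}+\nu)\ln(1+y_{ej}/\nu).$$
On $\mathcal P$ we have $\sum c_e(y_{ej}+\nu)\le13\Lambda$, so $0\le\Psi\le13\Lambda\ln(1+nk)$. With $P_t=\eta\sum_{i<t}\hat p^i$, choose $y^t\in\mathcal P$ such that
$$\max_{y\in\mathcal P}\langle P_t-\nabla\Psi(y^t),\,y-y^t\rangle\le\eta h\Lambda.\tag{8}$$

For a convex objective with curvature constant $C$, the first $J\ge2$ Frank–Wolfe iterates include one with duality gap $O(C/J)$. This remains true when the linear subproblems have additive errors $O(C/J)$ (Jaggi, 2013, Theorem 2). Here $C\le2\rho nk\Lambda$. So polynomially many greedy calls, with logarithms rounded to inverse-polynomial accuracy, achieve (8). They use no value queries and express $y^t$ as an explicit rational convex combination of feasible labelings.

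Let $\Xi_t=\max_{y\in\mathcal P}\{\langle P_t,y\rangle-\Psi(y)\}$, and let $D_\Psi$ be the Bregman divergence of $\Psi$. Expanding around $y^t$ and using (8),
$$\Xi_{t+1}\le\Xi_t+\eta h\Lambda+\eta\langle\hat p^t,y^t\rangle+\max_{y\in\mathcal P}\{\eta\langle\hat p^t,y-y^t\rangle-D_\Psi(y,y^t)\}.$$
Put $\xi_{ej}=\eta\hat p^t_{ej}/c_e$, so that $|\xi_{ej}|\le2r\eta\le1$. Maximizing each coordinate separately bounds the last term by
$$\sum c_e(y^t_{ej}+\nu)\big(\exp(\xi_{ej})-1-\xi_{ej}\big)\le13\Lambda(2r\eta)^2=13\eta h\Lambda.$$
Now sum over $t$. Since $\Xi_1=0$ and $\Xi_{T+1}\ge\langle P_{T+1},\mathbf1_o\rangle-13\Lambda\ln(1+nk)$,
$$\frac1T\sum_t\langle\hat p^t,\mathbf1_o-y^t\rangle\le27h\Lambda\le54hM.$$
By conditional unbiasedness and (6), a uniformly random $t$ satisfies $\mathbb E\mathcal F_A(x(y^t))\ge\lambda_NF_A(o)-54hM$.

*Rounding.* Write $x=x(y^t)$ and $Y_e=|y_e^t|$. Independently give each $e$ a tentative label $j$ with probability $x_{ej}/Y_e$, and label $0$ otherwise or if $Y_e=0$. Proposition 3.2 makes these probabilities valid. With tentative labels fixed, $F_A$ is a submodular function of the retained set.

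Swap rounding (Chekuri et al., 2010) turns a convex combination of independent sets into one random independent set. For every submodular function, its expected value is at least that of independent sampling with the same marginals. Signs are irrelevant, because a constant may be added to the function. Apply it to $(Y_e)_e$ and average over the tentative labels. The rounded value is at least $\mathcal F_A(x)$ in expectation.

Adding $F(A)$ and applying Lemma 6.1 gives
$$\mathbb EF(\hat s)\ge(\lambda_N-55h)M\ge(\alpha-58h)M\ge(\alpha-\tau)M.$$

*Query count.* By (1), $N=O(1/(\tau\sqrt r))$. Each of the $O(\log(2\rho))$ scales uses $O(TNnk)=O(nkr^{3/2}\tau^{-3}\log(2nk))$ value queries after preprocessing. Together with Lemma 6.1, this gives the stated bound. All certificates come from rational linear programs of polynomial size. □

## 7 Conclusion

Label certificates give the exact matroid threshold for real-valued OSM, $r$-wise monotone objectives, with nearly linearly many value queries. When $k=r$, the matroid costs nothing relative to the unconstrained problem. When $k>r\ge3$, a cardinality constraint is already hardest and the number of extra labels is irrelevant. We do not determine the threshold on $p$-systems, or for nonnegative objectives outside the cases listed in Section 2.

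## REPRODUCIBILITY STATEMENT

Sections 3–6 and Appendix A contain all new proofs. None depends on a computer search.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been checked by a proof assistant.

## A Balanced certificates and the spare-label bound

This appendix proves Lemma 4.3. Throughout, $k>r$, $\lambda=\alpha$, $Y>0$ and $z=1-Y$. We construct a certificate whose load $R$ satisfies
$$u:=\lambda R\le1-\tfrac{1+\lambda}2z.\tag{9}$$
Filling the lowest coordinates first is related to the pairwise probability completion in Anonymous (2026, Appendix B.5.2).

### A.1 Construction

For $v\ge0$, put $m_\theta=\max_jv^{-\theta}_j$. Say that coordinate $j$ is *raised* in a completion $d$ of $v^{-\theta}$ if $d_j>v_j^{-\theta}$. Call $d$ *balanced* if it minimizes $v\cdot d$ among these completions. By exchanging mass between two coordinates, this is equivalent to
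$$j\text{ raised and }v_i<v_j\quad\Longrightarrow\quad d_i=m_\theta.\tag{10}$$

The balanced completions form a nonempty compact convex set. Their graph in $v$ is closed, since a violation of (10) consists of strict inequalities. The correspondence
$$v\mapsto\Big\{y+\lambda\sum_\theta y_\theta d^\theta:\ d^\theta\text{ is a balanced completion of }v^{-\theta}\Big\}$$
maps $[0,1/(1-\lambda)]^k$ into itself. Kakutani's theorem gives a fixed point, which satisfies (2).

Order the labels so that $v_1\ge\dots\ge v_k$. With $R=|v|$ and $v_0=0$,
$$|d^\theta|=\max\{R-v_\theta,\ rm_\theta\},\qquad R=Y+\lambda\sum_\theta y_\theta|d^\theta|.\tag{11}$$
Put $x=y_1$, $t=Y-x$ and $\ell(p)=p/(1-\lambda+\lambda p)$. The function $\ell$ is increasing and concave.

**Lemma A.1 (Leading coordinates).** *We have $v_1=\ell(x)\le1$. If $v_2>v_3$, then $v_2=\ell(y_2)$. In all cases,*
$$v_2\le\bar v:=\frac{t+\lambda zv_1}{1-\lambda x}.$$

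*Proof.* If $j$ is raised in $d^\theta$, then $|d^\theta|=rm_\theta$ and $d^\theta_j>0$. Since $k-1\ge r$, the other coordinates cannot all equal $m_\theta$.

Coordinate $1$ already equals $m_\theta$ when $\theta\ne1$. If it were raised in $d^1$, every other coordinate would equal $m_1$, either by (10) or because it ties with $v_1$. So it is never raised.

Now suppose $v_2>v_3$. Coordinate $2$ already equals $m_1$ in $d^1$. If it were raised in another $d^\theta$, then coordinate $1$ and, by (10), all later coordinates would equal $m_\theta$. So it is never raised either. A coordinate that is never raised satisfies $v_j=y_j+\lambda(1-y_j)v_j$, that is, $v_j=\ell(y_j)$.

For the last claim, let $J=\{j\ge2:v_j=v_2\}$, and write $d(J)$ for a coordinate sum. For $\theta\in J$ we have $d^\theta(J)\le(|J|-1)v_1$. This is clear if no member of $J$ is raised. Otherwise all $k-|J|$ remaining coordinates equal $v_1$, and $d^\theta(J)=(r-k+|J|)v_1$.

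Since $\lambda v_1\le1$, every $\theta\ge2$ therefore satisfies $\mathbf1[\theta\in J]+\lambda d^\theta(J)\le|J|$. Also $d^1(J)\le|J|v_2$ and $d^0(J)\le|J|v_1$. Averaging (2) over $J$ gives $v_2\le t+\lambda xv_2+\lambda zv_1$. □

If $R\le rv_1$, then every $|d^\theta|\le r$. Otherwise (11) gives
$$|d^\theta|\le R\le Y/(1-\lambda)\le3.\tag{12}$$
In both cases the fixed point is a certificate.

### A.2 Concentrated rows

Assume $R\le rv_1$. For $\theta\ne1$ we have $|d^\theta|=rv_1$ and $d_1^\theta=v_1$. Also $d^1_1=0$.

We claim that $|d^1|\le r\bar v$. If $|d^1|=rv_2$, this is Lemma A.1. Otherwise $|d^1|=R-v_1$, and summing (2) over $j\ge2$ gives
$$(1-\lambda x)(R-v_1)=t+\lambda(r-1)v_1(t+z)\le r(t+\lambda zv_1).$$
Thus $R\le Y+\lambda rE$, where $E=(1-x)v_1+x\bar v$. We next show that
$$(2-\lambda)E\le1-z/2.\tag{13}$$

This is immediate if $x=1$, and $x>0$ because $v_1>0$. Fix $0<x<1$ and substitute $t=1-x-z$. Both sides of (13) are affine in $z\in[0,1-x]$. Put $\omega=1-2x$ and
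$$H=\frac{x(1-x)}{(1-\lambda+\lambda x)(1-\lambda x)}.$$
Expansion gives
$$\frac1H=(2-\lambda)^2+\frac{(1-\lambda)\omega^2}{x(1-x)}\ge(2-\lambda)^2+4(1-\lambda)\omega^2.$$

At $z=0$ we have $E=(2-\lambda)H$, so (13) holds. At $z=1-x$ we have $E=H$ and $1-z/2=(3-\omega)/4$. Since $\lambda<7/13$ and $\omega\le1$,
$$\frac{3-\omega}{(2-\lambda)H}\ge(3-\omega)\Big(\frac{13}9+\omega^2\Big)\ge4+\Big(\frac13-\frac{13}9\omega+2\omega^2\Big)>4.$$
The last quadratic has negative discriminant. This proves (13).

By (1), $r\lambda^2\le(1-\lambda)(2-\lambda)$. Therefore $u\le\lambda(1-z)+(1-\lambda)(1-z/2)$, which is (9).

### A.3 Spread rows

Assume $R>rv_1$. If $\lambda\le1/2$, then (12) gives $u\le Y$, which implies (9). This completes the proof for every $r\ge3$.

The remaining case is $r=2$ and $\lambda>1/2$. The definition of $\alpha$ gives
$$\frac{1-\lambda}\lambda\ge\frac67,\qquad\frac\lambda k\ge2\lambda-1,\qquad\frac{1+\lambda}2\le\frac{10}{13}.$$
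So it suffices to prove $1-u\ge10z/13$.

*Case $R\ge3v_1$.* By (11), no coordinate is raised. Concavity gives
$$R=\sum_{j\ge1}\ell(y_j)\le k\ell(Y/k)\le\frac{Y}{1-\lambda+(2\lambda-1)Y}.$$
Hence $1-u\ge(1-\lambda)z/\lambda\ge6z/7$.

*Case $2v_1<R<3v_1$.* Put $G=\sum_{\theta\ge1}y_\theta\min\{v_\theta,R-2m_\theta\}$, a sum of nonnegative terms. Equation (11) becomes
$$\lambda Y=(1-\lambda)u+\lambda^2G.$$
Let $p=\ell^{-1}(R/3)=(1-\lambda)R/(3-u)$. If $G\ge pR/3$, then
$$Y\ge\frac67\Big(u+\frac{u^2}{9-3u}\Big)\ge1-\frac{17}{14}(1-u),$$
by convexity on $[0,3)$ and the tangent at $u=1$. This gives $1-u\ge14z/17$, which suffices. In particular we are done if $R\ge v_1+2v_2$, because then $G\ge xv_1\ge pR/3$.

Suppose instead that $R<v_1+2v_2$. Then $v_3<v_2$, so $v_2=\ell(y_2)$ and $y_2\le y_1$. Keeping the first two terms of $G$,
$$G\ge y_1(R-2v_2)+y_2(R-2v_1)\ge(y_1+y_2)(R-v_1-v_2).$$
Concavity gives $2\ell((y_1+y_2)/2)\ge v_1+v_2>2R/3$, so $y_1+y_2\ge2p$. Thus $G\ge pR/3$ whenever $v_1+v_2\le5R/6$.

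Otherwise $R<\frac65(v_1+v_2)\le\frac{12}5\ell(Y/2)$, and
$$u\le\frac{84Y}{60+35Y}\le\frac{3+10Y}{13}=1-\frac{10}{13}z.$$
The second inequality is equivalent to $350Y^2-387Y+180\ge0$, whose discriminant is negative. This proves (9) and Lemma 4.3. □
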